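# Byzantine-resilient Social Learning and Broadcast over Unknown Networks in Polynomial Time at Optimal Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a large network usually know only their neighbors, and up to $F$ of the $N$ agents may be Byzantine. Dolev showed in 1981 that reliable communication without signatures is then possible exactly when the network is $(2F+1)$-connected. His protocol and its published refinements take exponential time in the worst case.

We give a protocol with polynomial communication and computation on every unknown $(2F+1)$-connected undirected network, for every $F$. It uses no cryptography and no server, and it tolerates packet-dropping links. The Byzantine agents may tell different neighbors different things.

As a consequence, every normal agent can learn an unknown hypothesis with the optimal error exponent, at a delay polynomial in $N$. The connectivity requirement cannot be lowered.

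## I. Introduction

In non-Bayesian social learning [2], agents combine private signals with their neighbors' messages to identify an unknown hypothesis. Mclaughlin et al. [1] ask how to do this in large networks with unreliable links and compromised agents. Their Byzantine-resilient algorithm uses a parameter server and $F+1$ sub-networks that can each learn alone. The server-free rules of [3], [4] need graph robustness conditions that $(2F+1)$-connectivity does not imply. Mallick and Chebolu [8] find the optimal error exponent for two hypotheses, assuming signatures, a known graph, and unlimited messages and computation.

We ask whether agents who know only their neighbors can efficiently do as well as agents on a complete graph. The obstacle is communication. Dolev's protocol [5] sends a copy of each message along every path. Later work reduces the traffic in simulations but gives no polynomial worst-case bound [6]. For the weaker threat of $F$ adversarial edges, Hitron and Parter [7] obtain a bound that is exponential in $F$ on general graphs. To our knowledge, no polynomial protocol for Byzantine agents was known for general $F$.

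**Contributions.**

- We show that reliable all-to-all communication takes $N^{O(1)}$ time and bits on every unknown $(2F+1)$-connected network (Theorem 1). When $N>3F$, the same holds for Byzantine agreement.
- We obtain a learning rule with the optimal error exponent and polynomial delay, under Byzantine attacks and packet drops together (Theorem 2).

The degree of the polynomial is a very large absolute constant. The result settles a complexity question and does not give a practical algorithm.

## II. System and Threat Models

### A. System Model

The agents $V=\{1,\dots,N\}$ form an undirected graph $G$. Each knows $N$, $F$, its own identifier and those of its neighbors. Time proceeds in synchronous rounds. A link carries one bit per round in each direction, and the receiver knows which neighbor sent it.

### B. Threat Model

*a) Packet-dropping failures.* Links may drop packets without notice. Each link is operational at least once in any $B$ consecutive rounds, and $B$ is known.

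*b) Byzantine faults.* An unknown set $\mathcal A$ of at most $F$ agents behaves arbitrarily. The other agents are *normal*. The adversary is computationally unbounded and knows the graph, all inputs and all coins. It may send different messages to different neighbors.

**Assumption 1.** $G$ is $(2F+1)$-vertex-connected.

We write $k=F+1$. The protocol uses only the fact that $G-\mathcal A$ is $k$-connected.

**Remark 1.** On incomplete graphs, Assumption 1 is necessary for reliable communication, even with unlimited resources [5].

## III. Social Learning Problem

The true hypothesis $\theta^*$ lies in a finite set $\Theta$. In each round, agent $i$ draws a signal from $\ell_i(\cdot\mid\theta^*)$, independently across agents and rounds. The likelihoods are known and positive, on alphabets of size at most $A$. For $U\subseteq V$, the Chernoff information is

$$C_U(\theta,\theta')=\max_{0\le a\le1}\ -\sum_{i\in U}\log\sum_s \ell_i(s\mid\theta)^a\,\ell_i(s\mid\theta')^{1-a}.$$

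The benchmark for agent $j$ is

$$E_j=\min_{\theta\ne\theta'}\ \min_{W\subseteq V\setminus\{j\},\ |W|\le 2F} C_{V\setminus W}(\theta,\theta').$$

This loss of $2F$ sources is known from Byzantine detection [8], [9]. What is new here is attaining it efficiently on unknown networks.

## IV. Broadcast in the Presence of Byzantine Faults

**Theorem 1.** *There is a protocol in which every agent has a $b$-bit input and tosses $N^{O(1)}$ private coins once. It uses $bBN^{O(1)}$ rounds and computation steps. With probability at least $1-2^{-N}$ over the coins, the following holds simultaneously for all graphs satisfying Assumption 1, all inputs and all adversaries: every normal agent outputs the input of every normal agent.*

**Remark 2.** Fixing good coins for each $(N,F)$ gives a deterministic, non-uniform, error-free protocol. For $N>3F$, running the protocol of [10] on top of it gives Byzantine agreement in polynomial time.

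We now outline the protocol. The appendices specify its subroutines and constants.

A *list channel* is a procedure in which each agent inputs a string and outputs a polynomial-size list of strings, including its own. We say that $x$ *hears* $y$ if both are normal and $y$'s input is in $x$'s list at every call during the period under discussion. Once all normal agents hear one another, a certification procedure delivers the inputs exactly (Lemma 2).

Each agent $z$ in a set $T$ of *terminals* keeps a vector $\phi_z\in[0,1]^V$, which estimates the indicator $\mathbf 1_{\mathcal A}$. Whenever $z$ relies on a set of $O(k)$ agents being mostly normal, it records that set as a *test*. A test with many Byzantine members yields a better estimate.

An *audit* is a guess of $O(\log N)$ bits that lets every terminal select a nearly best estimate from its list (Lemma 3). Only constantly many improvements are possible, so all sequences of audits can be tried.

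> **Algorithm 1.** For every audit, let $T$ be its set of terminals, put $\phi_z=0$ for $z\in T$, and run Stage 1.
>
> **Stage $r$:**
> 1. For each of constantly many thresholds $\tau$, give terminal $z$ the *blacklist* $Y_z=\{u:\phi_z(u)\ge\tau\}$ and run a fresh *exploration*:
>    - Run $N^2$ *phases* that merge terminals into clusters (Appendices B and C).
>    - Run polynomially many *passes*. Each pass builds list channels $\mathcal L_0,\dots,\mathcal L_J$, sends every terminal's vector and tests through $\mathcal L_J$, and runs certification with $\mathcal L_J$.
> 2. For each received vector $\phi$ and accompanying test $Z$, terminal $v$ forms the candidates $(\phi_v+\phi)/2$ and $\phi+\gamma\mathbf 1_Z$.
> 3. If $r<R$, branch over all audits. In each branch, every terminal adopts the candidate whose estimated distance to $\mathbf 1_{\mathcal A}$ is least, and Stage $r+1$ is run.
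>
> Each agent outputs the values that it has certified in any branch.

Several ingredients adapt known ideas:

- multiplicative weights [11] and energy increments [12];
- short connecting paths between dominating vertices [13];
- connectivity under grouped sampling [14] and dispute control [15];
- the blocking-set argument for fault-tolerant spanners [16];
- level sets of PageRank [17].

The core of the analysis is the next lemma, which assumes nothing about distant parts of the network. Fix an exploration in which $T$ consists of normal agents and every normal agent is in $T$ or adjacent to it. Fix a pass in which no terminal records a new test, and fix any $Y\subseteq V$. Hearing refers to this pass. Call a terminal $z$ *good* if $|Y_z\triangle Y|\le\varepsilon k$ and every test it has recorded so far has fewer than $\varepsilon k$ Byzantine members.

**Lemma 1.** *Suppose that all terminals heard by a normal agent $p$ in $\mathcal L_5$ are good. Then, in $\mathcal L_5$, agent $p$ hears a terminal $x$ such that either every normal agent hears $x$, or at least $k/2$ members of $Y$ both hear $x$ and are heard by $x$.*

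## V. Non-Bayesian Learning: Byzantine Resilience

The agents run the deterministic protocol of Remark 2 repeatedly. A run that starts after $s$ rounds broadcasts each agent's empirical distribution $q_i$ of its first $s$ signals. Missing or malformed reports are replaced by a default. Using the latest completed run, agent $j$ sets

$$\Psi_j(\theta)=\min_{W\subseteq V\setminus\{j\},\,|W|\le F}\ \sum_{i\notin W}D_{KL}\big(q_i\,\|\,\ell_i(\cdot\mid\theta)\big),\qquad \mu_j(\theta,t)\propto e^{-s\Psi_j(\theta)}.$$

**Theorem 2.** *Suppose that Assumption 1 holds. There is $d_t=N^{O(1)}AB\log(t+2)$ such that, for every adversary and every normal agent $j$,*

$$\mathbb P\{\theta^*\text{ is not the unique maximizer of }\mu_j(\cdot,t)\}\le (t+1)^{NA}e^{-(t-d_t)E_j}.$$

*If $E_j>0$, then $\mu_j(\theta^*,t)\to1$ almost surely. Moreover:*

1. *No algorithm on any graph has a worst-case error exponent above $E_j$.*
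2. *If $N\ge2F+2$ and Assumption 1 fails, then for some likelihoods an agent $j$ with $E_j>0$ cannot learn $\theta^*$.*

**Remark 3.** Both theorems concern synchronous undirected networks. We do not treat directed networks, or weaker graph conditions tailored to one signal structure.

## Appendix A: List Channels and Audits

Sending every bit $B$ times removes packet drops, and it suffices to treat $b=1$. Every subroutine has public time slots and message formats. A malformed message counts as silence. Hence the adversary cannot change the running time.

We use the absolute constants

$$D=10^{12},\quad \lambda=10^7D,\quad \rho=20\lambda^2,\quad K=48\rho,\quad \xi=\frac1{10^4D},\quad \varepsilon=\frac1{10\lambda},\quad \gamma=\frac{\varepsilon}{3K}.$$

If $k$ is bounded by a constant, flood the inputs once for each set of at most $F$ agents, ignoring that set. All normal agents then hear one another, and Lemma 2(a) below finishes the proof.

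We therefore assume that $k$ is large. Let $\kappa$ be a multiple of $200$ between $k/(10^5D)$ and $k/(10^4D)$. Then $\varepsilon k\le\kappa/1000$.

### A. Route search

Let $\mathcal L$ be a list channel and let $x\neq y$. A *route search* from $y$ to $x$ has $I=\lceil4k^3\ln N\rceil$ iterations, each of which returns a set of agents to $x$. If agent $u$ lies in $n_u$ earlier sets, its weight is $(1+\frac1{2k})^{n_u}$.

In each iteration, $x$ sends through $\mathcal L$ a *query* consisting of $x$, $y$, the iteration number and the weights. Every agent then runs $N$ steps for each query in its list. In a step:

- each neighbor that is a *source* offers the empty set, and every other neighbor offers its previous set, if it has one;
- the agent adds the offering neighbor to each offer, unless that neighbor is $y$;
- it keeps a lightest set and remembers who offered it.

There are two choices of sources.

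In *certification* of a bit, the only source is $y$, and only if $y$ has that bit. Agent $x$ accepts if all iterations return sets and $Fn_u<I$ for all $u$ at the end.

In an *escape search*, the sources are $y$ and all neighbors that announce that they do not hold the query.

From $\mathcal L_j$ we construct $\mathcal L_{j+1}$ by first running escape searches for all pairs. A call of $\mathcal L_{j+1}$ has two parts. It calls $\mathcal L_j$ twice, forwarding entire lists the second time. It also forwards the sources' inputs along the routes remembered in the escape searches. The output is the union of the resulting lists.

Thus, if $x$ hears $y$ and $y$ hears $z$ in $\mathcal L_j$, then $x$ hears both in $\mathcal L_{j+1}$. For constant $j$, all costs remain polynomial.

**Lemma 2.** *Let $x,y$ be normal.*

*(a) Certification never accepts a wrong bit of $y$. It accepts the right bit if all normal agents hear $x$.*

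*(b) In $\mathcal L_{j+1}$, agent $x$ hears either $y$ or a normal agent that does not hear $x$ in $\mathcal L_j$.*

*Proof.* Trace a returned set backward. If it contains no Byzantine agent, its route is normal and starts at a true source. For a wrong bit, all $I$ sets therefore meet $\mathcal A$, and the bit is rejected.

There are $k$ internally disjoint normal paths from $y$ to $x$. The interior of one carries at most $1/k$ of the total weight. In an escape search, take its suffix from the last source. In certification of the right bit, take the whole path. In both cases $x$ receives a set that is at most this heavy.

So the total weight grows by a factor of at most $1+1/(2k^2)$ per iteration, which gives

$$n_u\le(2k+1)\Big(\ln N+\frac I{2k^2}\Big),\qquad Fn_u<2k^2\ln N+I\Big(1-\frac1{2k}\Big)\le I.$$

This proves (a). It also shows that some returned set avoids $\mathcal A$, which proves (b). ∎

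### B. Audits

For a vector $\phi$, write $\phi(U)=\sum_{u\in U}\phi(u)$.

**Lemma 3.** *For constants $C,\delta>0$, there is an explicit family of $N^{O(1)}$ audits. Each specifies a set $T$ and an estimate for every vector. Given $\mathcal A$ and at most $N^C$ vectors $\phi\in[0,1]^V$ with supports of size at most $Ck$, some audit has $T\cap\mathcal A=\emptyset$ and estimates every $\phi(V\setminus\mathcal A)$ within $\delta k$. The estimate is zero if $\phi$ vanishes on $T$.*

*Proof.* Let $m=\Theta(k)$ be a power of two with $m\ge2C(C+1)k/\delta$. Take an explicit polynomial-size family of sets $U\subseteq V$ in which memberships are pairwise independent with probability $1/m$.

Put $f(U)=\max_{u\in U}\phi(u)$ if $U$ is nonempty and avoids $\mathcal A$, and $f(U)=0$ otherwise. Then

$$\Big(1-\frac{(C+1)k}m\Big)\phi(V\setminus\mathcal A)\le m\,\mathbb Ef\le\phi(V\setminus\mathcal A).$$

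Place a constant-degree expander on the family. The average of $f$ along a random walk of length $t$ deviates from $\mathbb Ef$ by more than $a$ with probability at most $2e^{-\Omega(a^2t)}$ [18]. For $a=\delta k/(2m)$ and $t=O(\log N)$, some walk is accurate for all the vectors.

An audit is a walk together with one bit per step, which guesses whether that set avoids $\mathcal A$. Let $T$ be the union of the sets guessed to avoid it. The estimate is $m$ times the average of $f$ computed from the guesses. ∎

## Appendix B: Communication inside a Cluster

Appendices B to D use the setting of Lemma 1.

### A. Connectors and bundles

A terminal *owns* itself. Every other agent is owned by its smallest adjacent terminal. Each agent reports to its neighbors its owner, its neighbors and their owners. A terminal's *record* consists of the reports it receives, its own report, its blacklist and its coins.

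A *connector* is a sequence $(a,u_1,\dots,u_j,a')$ with $a,a'\in T$ and $1\le j\le3$. The agents $u_i$ are its *labels*. We allow $u_1=a$ and $u_j=a'$. Agents relay messages along all connectors on a fixed schedule. A connector is *normal* if its labels are. A normal connector delivers correctly if its hops exist in $G$, and is silent otherwise.

The records of a set $Q\subseteq T$ define a *claimed graph*. It has a separate copy of each $a\in Q$, joined to the closed neighborhood of $a$. It also has all edges reported by the members of these neighborhoods. Let $\mathcal E(Q,X)$ be its connectors whose labels avoid $X$. If the records are true, its normal connectors exist in $G$.

A partition of $Q$ into blocks is *$s$-strong in $\mathcal E(Q,X)$* if the connectors still join all blocks after any fewer than $s$ labels are removed. We call $Q$ itself $s$-strong if its partition into singletons is.

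On a path between terminal copies, at least every second vertex is adjacent to a terminal copy. So a path that crosses a bipartition of $Q$ contains the labels of a crossing connector. In particular, strength can be checked by minimum cuts.

A *bundle system* is a family $E$ of connectors with disjoint label sets called *bundles*, such that each connector has all its labels in one bundle. Let $d_E(U)$ count the bundles that contain a connector leaving $U\subset Q$. Call $E$ *$s$-connected* if $d_E(U)\ge s$ for all nonempty $U\subsetneq Q$.

If $Q$ is $s$-strong, we can compute an $s$-connected bundle system as follows. The Hind–Oellermann reduction lemma [19] says that an edge between two non-terminals can be deleted or contracted while preserving element connectivity. Here element connectivity is the least number of edges and non-terminals that separate two terminals. Apply the lemma until no such edge remains, and take the contracted sets as bundles. Each bipartition is crossed by $s$ of these connected sets, and each of them contains a crossing connector.

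**Lemma 4.** *With suitable coins, any bundle system $E$ yields polynomially many subfamilies, called samples, and polynomially many nonempty sets $U\subsetneq Q$, called test cuts. For every $\mathcal A$, the normal part $E^\circ$ of $E$ satisfies:*

*(a) If $E^\circ$ is $\kappa/20$-connected, some sample is normal and connects $Q$.*

*(b) If $s\in\{\kappa/2,\kappa/20\}$ and $E^\circ$ is not $s/10$-connected, some test cut has $d_{E^\circ}(U)<s/2$.*

*Proof.* A trial has $L=O(\log N)$ steps. In each step, choose each bundle with probability $1/k$, using a coin indexed by its smallest label. Also choose each label with probability $1/2$. Add every connector whose bundle and labels are all chosen. The final family is a sample. The components at all times, other than $Q$, are test cuts.

For (b), take a cut crossed by fewer than $s/10$ bundles of $E^\circ$, and call these bundles forbidden. For (a), put $s=\kappa/20$ and forbid nothing.

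Consider the trial restricted to $E^\circ$ without the forbidden bundles. While every component has at least $s/10$ crossing bundles, each component merges with constant probability per step. So, with probability at least $3/4$, the restricted trial either connects $Q$ or produces a component with fewer than $s/10$ crossing bundles. In case (a) the first outcome must occur. In case (b) the second must, and that component has $d_{E^\circ}<s/5$.

With probability at least $3/4$, the chosen unforbidden bundles contain at most $4L$ Byzantine labels, counted over all steps. Given both events, consider the chance that none of these labels and no forbidden bundle is chosen. It is at least $2^{-4L}(1-1/k)^{kL}=N^{-O(1)}$. When this happens, the actual trial equals the restricted one.

There are $2^{N^{O(1)}}$ choices of the system and $\mathcal A$. So polynomially many trials serve all of them, except with probability $2^{-3N}$. ∎

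A terminal *checks $E$ at level $s$* by verifying that $d_E(U)\ge s$ for every test cut. If so, it picks $s$ crossing connectors from distinct bundles for each test cut, and records their labels as a test. By Lemma 4(b):

$$\text{if }E\text{ passes at level }s\text{ at a good terminal, then }E^\circ\text{ is }s/10\text{-connected.}\tag{1}$$

### B. The Gather procedure

Suppose that $y$ holds purported records of a set $Q\ni y$. Gather tries to deliver every member's input to $y$. It is trivial if $|Q|=1$. If $Q$ is not $\kappa/2$-strong in $\mathcal E(Q,Y_y)$, it returns $\bot$.

Otherwise $y$ computes a $\kappa/2$-connected system $E$ and checks it at level $\kappa/2$. It takes a spanning tree of each sample that connects $Q$. The other members compute these trees from their own copies of the records.

For each tree $\sigma$, terminal $y$ keeps a family $E_\sigma$, initially $E$, that persists between calls. An *attempt* with $\sigma$ has three steps.

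1. Along $\sigma$, terminal $y$ collects a vector of inputs. It then distributes this vector together with $E_\sigma$.
2. The members compare their copies across all connectors in $E_\sigma$. A member raises an alarm if its own entry is wrong, or if a copy is missing or different. For $N$ further steps, they send their alarm status across $E_\sigma$. Anything other than "no alarm" raises an alarm.
3. Along $\sigma$, each member reports when its first alarm occurred and which connector caused it. If $y$ has an alarm, it deletes from $E_\sigma$ the connector in an earliest report.

For each tree, attempts continue until $y$ has no alarm, up to $|E|+1$ times. Gather returns the vector from any alarm-free attempt whose $E_\sigma$ passes at level $\kappa/20$. If there is none, it returns $\bot$. Tests for $E_\sigma$ are recorded initially and whenever it changes.

**Lemma 5.** *Let $y$ be good.*

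*(a) Gather returns $\bot$ or the true inputs.*

*(b) Suppose that all members participate with the same true records, and that $Q$ is $\kappa/2$-strong in $\mathcal E(Q,Y_y)$. Then some tree is normal, and Gather never returns $\bot$.*

*Proof.* (a) By (1), the normal connectors of $E_\sigma$ join all of $Q$. Any disagreement or wrong entry would therefore send an alarm to $y$.

(b) By (1), $E^\circ$ is $\kappa/20$-connected, so Lemma 4(a) gives a normal tree. With this tree, all copies and reports are correct. An earliest alarm must then come from a connector that is not normal. Hence $E_\sigma$ always contains $E^\circ$, some attempt is alarm-free, and the check passes. ∎

### C. Clusters

Each terminal has a current *cluster*, stored together with its members' records. Initially this is a singleton.

A *proposal* lists two or more disjoint clusters, with union $Q$, and a sponsor $a\in Q$. The listed clusters must form a $\kappa$-strong partition in $\mathcal E(Q,Y_a)$. In each phase a terminal holds at most one proposal, which must list its current cluster.

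The holders run Gather on $Q$, with their proposals as inputs. A terminal *adopts* $Q$ if the result shows that all members hold the same proposal. Terminals continue to serve the Gather procedures of earlier phases.

A cluster is *proper* if all its members are good and have it as their current cluster, with the same true records. As part of $\mathcal L_0$, all inputs are collected and distributed along every Gather tree.

**Lemma 6.** *(a) A proposal held by all its members, all of them good, is adopted by all of them. In a proper cluster, Gather always succeeds, and the members hear one another in $\mathcal L_0$.*

*(b) If all terminals heard by a terminal $y$ in $\mathcal L_1$ are good, then $y$'s cluster is proper in every phase.*

*Proof.* If a good terminal adopts a proposal, Lemma 5(a) shows that all members held it. Its records are therefore true.

(a) We claim that the union in a proposal held by all its members, all good, is $(\kappa-\varepsilon k)$-strong in $\mathcal E(Q,Y)$. Each listed cluster has this property, by induction on phases. The partition into listed clusters has it because the sponsor is good. This proves the claim.

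Hence $Q$ is $\kappa/2$-strong in $\mathcal E(Q,Y_y)$ for every member $y$, and Lemma 5(b) applies.

(b) We use induction on phases. Suppose that a member $z$ of $y$'s proper cluster adopts a proposal. Then $z$ hears all its members along a normal tree. So $y$ hears them in $\mathcal L_1$, and they are good. By (a), they all adopt it. ∎

## Appendix C: One Phase

The *leader* of a cluster is its smallest member. A cluster uses its leader's blacklist and coins, and the leader records its tests. Members share whatever they receive through Gather, so a proper cluster acts as a single agent. Connectors carry a tag giving their kind and, where relevant, their port.

**Step 1: Pointers.** A *pointer* of $Q$ is a connector $(a,u,w,a')$ where, according to $u$'s report to $a$:

- $a\in Q$ owns $u$;
- $u$ is adjacent to $w$;
- $a'\notin Q$ owns $w$.

We call $w$ the *port* and $u$ the *leaf*. The leaf is omitted if $u=a$. The cluster greedily lists label-disjoint pointers that avoid its blacklist, stopping at $k$. It is *deficient* if it finds fewer than $k/8$.

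**Step 2: Owner edges.** Every pointer is announced along itself. The receiving cluster lists the reversed connector as an *owner edge*. It refuses if a label is blacklisted, or if the port or leaf already has that role in one of its owner edges.

**Step 3: Chain edges.** Two pointers with the same port combine into a connector $(a,u,w,u',a'')$. Clusters take turns in the order of their leaders.

In its turn, a cluster tries, one at a time, every connector that follows one of its pointers to the port and then reaches an outside terminal through at most one more label. It offers this connector as the *predecessor edge* of the pointer. The far cluster may accept it as a *successor edge* if its own turn is over and the connector matches one of its pointers with that port.

Either side declines if its pointer already has an edge of that kind, if it has used the other side's leaf in an edge of that kind, or if it blacklists that leaf. Otherwise both sides list the connector.

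The pointers and chain edges of a cluster form *batch* $0$, of size at most $3k$. Its owner edges are split into batches of size $k$, with one smaller batch if needed. The label set of each batch is a test. A label occurs in at most five connectors of a batch.

**Step 4: Lanes.** A *lane* is a random walk of $h=O(\log N)$ connectors through the clusters. On arrival at a cluster, it makes one of four moves, each with probability $1/4$:

1. take a uniform listed connector;
2. take a uniform connector from the batch containing the reverse of the arrival connector, or from batch $0$ if there is no such batch;
3. after arriving along a chain edge, take the other chain edge of the same pointer;
4. take a uniform connector among all those that start in the cluster.

A lane ends if its move is unavailable. Every cluster starts $M=N^{O(1)}$ lanes. The coin for a move is indexed by the lane number, the step and the arrival connector.

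Messages travel backward along every lane prefix, from the last terminal to the starting cluster. This needs only polynomial-size tables, indexed as the coins are and by the length of the prefix. Initially the last terminal sends the name of its leader, and each cluster on the way adds its connector. The starting cluster thus receives reported *routes*.

The *ends* of a route are its first and last $\rho$ connectors, and the rest is its *middle*. Given nonnegative label weights $g,g'$, the *cost* of a route is $g(\text{middle labels})+g'(\text{end labels})$.

Consider a family of routes specified by a length, a set of allowed labels, a set of allowed terminals, a set of allowed last terminals, and the condition that the cost is below $1$. Such families have VC dimension $O(N)$.

By the net theorem [20], $O\big((d\log(1/q)+\log(1/\delta))/q\big)$ independent samples meet every set of probability at least $q$ in a class of dimension $d$, except with probability $\delta$. There are $2^{N^{O(1)}}$ possible configurations of leaders and lists. For any constant $c$ we can therefore choose $M$ so that, except with probability $2^{-2N}$, in every configuration and from every start,

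$$\text{every such family of probability at least }N^{-c}\text{ contains a lane prefix.}\tag{2}$$

We choose the constant in $h$, and then $c$, large enough for Appendix D.

**Step 5: Links.** For each reported leader, $Q$ considers the routes that report this leader and avoid its own blacklist. By linear programming, it seeks a distribution on these routes under which every label is

- in the middle with probability at most $1/(4k)$, and
- in the ends with probability at most $\lambda/k$.

If one exists, $Q$ has a *link* from that leader's cluster, and decodes its messages by weighted majority. The labels with end probability at least $1/(8k)$ form a test.

Every test defined so far has size at most $Kk$ and avoids its recorder's blacklist.

**Step 6: Merging.** For $N$ steps, clusters send along links a table indexed by terminals. Each starts with its members' inputs and fills an entry when that entry first arrives. We call this *link flooding*.

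The inputs here are the current clusters and their lists of links. From them, each cluster computes its strongly connected component in the digraph of links.

Within this component, it finds the smallest terminal that can sponsor a proposal, and the largest such proposal. To do so for a given sponsor, start with the whole component and repeatedly discard the far side of a cut with fewer than $\kappa$ labels. The members of the chosen proposal hold it and try to adopt it.

**The base channel.** The channel $\mathcal L_0$ is the union of four ways of sending the inputs: to neighbors in $G$, along all Gather trees, along the lanes of every phase, and by the link flooding of every phase.

During the passes, a new test arises only when some $E_\sigma$ loses a connector. This happens polynomially often. We run more passes than that, so some pass records no new test.

## Appendix D: Proof of Lemma 1

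Each terminal adopts at most $N-1$ proposals. So we can fix a phase in which no terminal adopts one.

### A. The relevant clusters are proper

By Lemma 6(b), every terminal that $p$ hears in $\mathcal L_4$ has a proper cluster. Let $Q_0$ be the cluster of $p$'s owner.

Suppose that $p$ hears a cluster $Q$ in $\mathcal L_3$. Follow a lane of $Q$ along normal connectors that exist in $G$. If the clusters so far are proper, the next terminal is heard by $Q$ in $\mathcal L_0$, so its cluster is proper too. Consequently, all reported routes at $Q$ with normal labels are genuine.

In a link into $Q$, the routes that meet $\mathcal A$ have probability at most

$$\frac F{4k}+\frac F{8k}+\varepsilon k\cdot\frac\lambda k<\frac12.$$

Hence every link into $Q$ comes from a proper cluster and delivers correctly.

Now suppose that $p$ hears $Q$ in $\mathcal L_2$. After $t$ steps of link flooding, $Q$'s table depends only on clusters within $t$ links upstream. By induction on $t$, these clusters are heard by $Q$ in $\mathcal L_0$, and so by $p$ in $\mathcal L_3$. Their incoming links are therefore correct as well.

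Thus all clusters in $Q$'s strongly connected component receive the same true data. By Lemma 6(a) and the choice of phase,

$$\text{no proposal can be formed within that component.}\tag{3}$$

### B. Deficient clusters

Suppose that $p$ hears a deficient cluster $Q$ in $\mathcal L_2$, and let $x$ be its leader.

If fewer than $k$ normal agents are owned outside $Q$, each of them has a normal neighbor owned by $Q$. Then every normal agent hears $x$.

Otherwise, the fan lemma gives $k$ normal paths from $x$ to distinct agents owned outside $Q$. They are disjoint except at $x$, and we stop each at the first such agent. Their last edges give $k$ label-disjoint pointers.

By maximality, each of these pointers meets the blacklist or a listed pointer. Fewer than $k/4$ meet a listed pointer, and at most $\varepsilon k$ meet $Y_x\setminus Y$. So at least $k/2$ contain a member of $Y$. These members are within two normal hops of $Q$, so they hear $x$ and are heard by $x$.

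Lemma 1 holds in both cases. For the rest of this appendix, assume that $p$ hears no deficient cluster in $\mathcal L_2$. We will contradict (3).

### C. A set with a small boundary

Call a connector *clean* if it avoids $\mathcal A\cup Y$.

Take as states the proper clusters and the remaining individual terminals. For a proper cluster, let $\deg Q$ be its number of listed connectors, or $1$ if it has none. Let $P(Q,Q')$ be the fraction of these that are clean and end in $Q'$. The other states have degree $1$ and no transitions. The total degree is at most $4N^2$.

Put $\nu=\sum_{j\ge0}2^{-j}P^j(Q_0,\cdot)$, $f=\nu/\deg$ and $\alpha=\xi/4$. By concavity and the inequality $\nu P\le2\nu$,

$$\sum_{Q,Q'}\deg Q\cdot P(Q,Q')\big(f(Q)^\alpha-f(Q')^\alpha\big)_+\le\alpha\sum_{Q,Q'}\nu(Q)P(Q,Q')f(Q')^{\alpha-1}\le2\alpha\sum_Q\deg Q\cdot f(Q)^\alpha.$$

The left side is the integral over $s$ of the number of clean connectors leaving $\{f^\alpha>s\}$. The last sum is the integral of the total degree of this set, and it is at least $1$. Values $s\le1/(10N^2)$ contribute less than $1/2$ to it.

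So there is a nonempty level set $S$, of total degree $\mathrm{Vol}$, that at most $\xi\,\mathrm{Vol}$ clean connectors leave. On $S$ we have $\nu\ge(10N^2)^{-1/\alpha}$.

Using move 1, a lane from $Q_0$ reaches each state of $S$ within $O(\log N)$ steps with probability $N^{-O(1)}$. By (2), every state in $S$ is heard by $p$ in $\mathcal L_2$. It is therefore a proper cluster with degree at least $k/8$.

Hence $|S|\le8\,\mathrm{Vol}/k$, and $S$ has at most $17\,\mathrm{Vol}/k$ batches.

### D. Many owner edges or long chains

A listed connector of $S$ is *inner* if it is clean and ends in $S$. A *defect* is either a listed connector of $S$ that is not inner, or a pair consisting of a cluster of $S$ and a label outside $Y$ that it blacklists. Each batch has at most $10\varepsilon k$ unclean connectors. So there are at most $2\xi\,\mathrm{Vol}$ defects.

Each pointer has at most two chain edges, and each inner owner edge reverses an inner pointer. Hence there are at least $\mathrm{Vol}/5$ inner pointers.

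A normal agent is the leaf of at most one inner pointer. The *star* of a port consists of the port and the leaves of its inner pointers. Each label lies in at most two stars.

Let $m$ be the number of inner owner edges. Their ports are distinct. If the port of an inner pointer has no inner owner edge, that pointer was refused because of a defect. Each defect accounts for at most two such ports.

The inner chain edges between inner pointers arrange these pointers into paths, which we call *chains*. Consider the first pointer $e$ of a chain, and suppose that it is not the earliest inner pointer at its port. Let $e'$ be the latest inner pointer before it at that port. One of the following occurred:

- $e$ has a predecessor edge, and this edge or its other pointer is a defect;
- $e'$ already had a successor edge, and this edge or its other pointer is a defect;
- one side had used the other's leaf in an edge that is a defect, or had blacklisted that leaf.

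Each defect accounts for at most ten such $e$. So there are at most $m+24\xi\,\mathrm{Vol}$ chains. This leaves two cases.

**Case I:** $m\ge\mathrm{Vol}/(100D)$.

**Case II:** There are at most $\mathrm{Vol}/(50D)$ chains. Cut them into *pieces* of exactly $D$ consecutive pointers, discarding remainders. The pieces contain at least $\mathrm{Vol}/6$ pointers.

### E. Many pairs are linked

Call two clusters of $S$ *linked* if each has a link from the other. For an unlinked pair, one of the two linear programs is infeasible.

By duality there are weights $g,g'$, with totals at most $4k$ and $k/\lambda$, under which every route in that program has cost at least $1$. Add to both weights the indicator of the receiver's blacklisted labels outside $Y$. Then

$$g(V)\le5k,\qquad g'(V)\le2k/\lambda.$$

Call a clean route within $S$ between the pair *cheap* if its cost is below $1$. No lane prefix of the receiver is cheap. By (2), the cheap routes of each length have total lane probability below $N^{-c}$.

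In each case below we draw a random sample and consider certain routes of length $O(\log N)$. In either direction, the lane probability of such a route is at least $N^{-O(1)}$ times the probability that it is sampled. For large $c$, therefore,

$$\mathbb P\{\text{some cheap route of this kind is sampled}\}\le N^{-3}.\tag{4}$$

We also use the fact that a multigraph with $n$ vertices and more than $3n$ edges has a cycle of length $O(\log n)$.

**Lemma 7.** *In Case I, at least half of the inner owner edges join linked clusters.*

*Proof.* Suppose not. Form a multigraph on the batches of $S$. Each unlinked inner owner edge joins its own batch to the batch of its pointer. Degrees are at most $k$, and there are at most $N$ edges.

Sample each edge with probability $\lambda/(100k)$. A lane starts a given path with move 4 and continues it with move 2, with probability at least $1/(12k)$ per edge. So (4) holds for paths.

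Keep a sampled edge $e$, with weights $g,g'$, if all of the following hold:

- fewer than $\lambda$ other sampled edges meet it;
- the other sampled edges have total $g$-weight at most $\lambda$;
- they have total $g'$-weight below $1/2$.

The three expectations are at most $\lambda/50$, $\lambda/10$ and $1/25$. So a sampled edge is kept with probability at least $1/2$, and at least $250\,\mathrm{Vol}/k$ edges are kept in expectation.

By (4), some outcome has no cheap path and at least four kept edges per batch. Take a connected component of the kept edges with $n$ vertices and at least $4n$ edges. Its degrees are at most $\lambda$. It has no cycle of length at most $\rho$, since removing an edge from such a cycle would leave a cheap path.

Partition a spanning tree into subtrees with between $8\lambda$ and $16\lambda^2$ vertices. More than $3n$ edges join different subtrees. Retain each subtree independently with probability $q=1/(4\lambda)$.

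Call an edge $e$ between two retained subtrees *clear* if the edges among retained vertices have total weight below $1/2$. Here we use the weights $g$ of $e$, and we exclude edges with both ends in $e$'s two subtrees.

By Markov's inequality, each edge between subtrees is clear with probability at least $q^2/2$. The expected number of retained subtrees is at most $nq^2/2$. So, in some outcome, the clear edges contain a cycle of length $O(\log N)$ on the subtrees.

Expand this cycle through the subtrees and remove one clear edge $e$. The parts inside $e$'s two subtrees lie in the ends of the remaining path. Its cost is below $1/2+1/2$, so it is cheap, a contradiction. ∎

**Lemma 8.** *In Case II, at least half of the pieces contain pointers of two linked clusters.*

*Proof.* Suppose not, and keep only the $n$ pieces with no linked pair. They contain $nD\ge\mathrm{Vol}/12$ pointers.

Sample each port with probability $q=\beta/k$, where $\beta=2000/D$. A *crossing* is a cluster in which exactly two of these pointers are sampled. It joins two pieces with different ports.

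We have $|S|\le96nD/k$. By convexity, at least $nDk/200$ pairs of pointers share a cluster. The expected number of crossings is therefore at least $q^2nDk/400=5qn$. The expected number of sampled pieces is $qn$.

Consider a piece with port $w$ and two of its clusters, with weights $g,g'$. Take one further pointer in each of these clusters, with ports $w',w''$. Evaluate weights on stars. Call this configuration *bad* if $w,w',w''$ are sampled and one of the following holds:

- $w'=w''$ and $g'(w')\ge1$;
- $w'\ne w''$, and $g'(w')+g'(w'')$ plus the $(g+g')$-weight of all sampled stars other than $w,w',w''$ is at least $1$.

By Markov's inequality, the expected number of bad configurations is at most

$$qnD^2\Big(\frac{4\beta}\lambda+\frac{8\beta^2}\lambda+12\beta^3\Big)\le qn.$$

We apply (4) to routes that consist of runs with distinct ports. Each run follows a piece, except that one run may be a single connector joining two pointers with the same port. A lane starts a run with probability at least $1/(12k)$ and continues it with probability at least $1/4$ per step. It takes the exceptional connector with probability $N^{-O(1)}$.

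Delete one crossing from each bad configuration formed by two crossings. In some outcome no cheap route of this kind is sampled, and there remain more than three crossings per sampled piece. So there is a cycle of $O(\log N)$ pieces.

If a port repeats on the cycle, take a closest pair of pieces with the same port. At least one piece lies between them. Replace those two pieces and the rest of the cycle by one connector through their common port. All ports on the cycle are now distinct.

Remove the run along one of the remaining original pieces. What is left is a route between two clusters of that piece. Its first and last runs lie in its ends, because $D\le\rho$. The corresponding configuration is not bad, so the route is cheap, a contradiction. ∎

### F. A proposal exists

For the port $w$ of an inner pointer, let $C_w$ be the set of clusters of $S$ that own $w$ or have an inner pointer at $w$. Partition $S$ according to the strongly connected components of the link digraph. By Lemmas 7 and 8,

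$$\sum_{\text{parts }S'}\ \sum_w\big(|C_w\cap S'|-1\big)_+\ \ge\ \frac{\mathrm{Vol}}{200D}.$$

Whenever a part has a bipartition crossed by fewer than $4\kappa$ sets $C_w$, split it. Each split lowers the sum by less than $4\kappa$. The total loss is below $4\kappa|S|<\mathrm{Vol}/(200D)$.

So a part with at least two clusters remains, and each of its bipartitions is crossed by at least $4\kappa$ stars.

Take any sponsor $a$ in this part. A set of fewer than $\kappa$ labels, together with $Y_a\setminus Y$, meets fewer than $4\kappa$ stars. The part is therefore $\kappa$-strong under $Y_a$ and forms a proposal. This contradicts (3) and proves Lemma 1. ∎

## Appendix E: Proofs of the Theorems

### A. Proof of Theorem 1

Divide $[\gamma/2,\gamma)$ into $\lceil32/(\varepsilon\gamma^2)\rceil$ intervals of equal length $2\zeta$. The thresholds in Algorithm 1 are their midpoints. Put

$$\eta=\frac{\varepsilon\zeta^2}8,\quad R=\Big\lceil\frac2\eta\Big\rceil+1,\quad n=\Big\lceil\frac{32}{\gamma^2}\Big\rceil,\quad j_i=6+4(n-i),\quad J=j_0+4.$$

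In Stage $r$, terminals keep only candidates in $[0,1]^V$ whose support has size at most $2^rKk$ and whose entries are multiples of $\gamma2^{-r}$. Since $R$ and $J$ are constants, the total cost is polynomial. Coins enter only through Lemma 4 and (2), and they fail with probability at most $2^{-N}$.

By Lemma 2(a), no wrong bit of a normal agent is ever certified.

Call a pass *successful* if some normal agent is heard by all normal agents in $\mathcal L_{j_0}$. By Lemma 2(b), this agent hears everyone in $\mathcal L_{j_0+1}$. Then all normal agents hear one another in $\mathcal L_J$, and certification succeeds. So suppose that no pass is successful.

For each normal agent, take the indicator of $k$ of its normal neighbors. Lemma 3 with $\delta=1/2$ gives an audit whose set $T$ is normal and contains a neighbor of every normal agent. We follow that branch.

Write $d(\phi)=\|\phi-\mathbf 1_{\mathcal A}\|_2^2$.

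**Claim.** *If every terminal begins a stage with $d(\phi_z)\le\Phi\le k$, then every terminal $v$ obtains a candidate with $d\le\Phi-\eta k$.*

The claim finishes the proof. The candidates are fixed before the protocol branches. So Lemma 3, with $\delta=\eta/8$, gives an audit that is accurate for all of them. Since

$$d(\phi)=\|\phi\|_2^2-2\phi(V)+2\phi(V\setminus\mathcal A)+|\mathcal A|,$$

every terminal in that branch selects a vector with $d\le\Phi-\eta k/2$. Starting from $\Phi=k$, we reach a negative distance within $R$ stages, which is impossible.

*Proof of the claim.* Suppose that $v$ obtains no such candidate.

We have $\|\phi_v\|_2^2\le4k$, so at most $16k/\gamma^2$ entries of $\phi_v$ reach $\gamma/2$. Hence some threshold interval contains at most $\varepsilon k/2$ of the entries. Take the exploration for its midpoint and a pass with no new tests. Put $Y=Y_v$.

Let $z$ be a terminal that $v$ hears in $\mathcal L_J$. The parallelogram identity gives

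$$d\Big(\frac{\phi_v+\phi_z}2\Big)\le\Phi-\frac14\|\phi_v-\phi_z\|_2^2,$$

so $\|\phi_v-\phi_z\|_2^2\le4\eta k$. Therefore

$$|Y_z\triangle Y|\le\frac{\varepsilon k}2+\frac{4\eta k}{\zeta^2}=\varepsilon k.$$

On a test $Z$ of $z$ we have $\phi_z<\gamma$. If $|Z\cap\mathcal A|\ge\varepsilon k$, then

$$d(\phi_z+\gamma\mathbf 1_Z)\le\Phi-2\gamma\varepsilon k+3\gamma^2Kk=\Phi-\gamma\varepsilon k\le\Phi-\eta k,$$

contrary to our supposition. So every terminal that $v$ hears in $\mathcal L_J$ is good.

We construct terminals $x_0,\dots,x_n$. Lemma 1 applied to $v$ gives $x_0$.

Given $x_i$, some normal agent does not hear it in $\mathcal L_{j_i}$, because the pass is not successful. By Lemma 2(b), $x_i$ hears such an agent $p_i$ in $\mathcal L_{j_i+1}$. Lemma 1 applied to $p_i$ gives $x_{i+1}$. Then

$$x_i\text{ hears }x_{i+1}\text{ in }\mathcal L_{j_i+2},\qquad x_{i+1}\text{ does not hear }x_i\text{ in }\mathcal L_{j_i-1}.\tag{5}$$

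Lemma 1 does apply to $p_i$. Whatever $p_i$ hears in $\mathcal L_5$ is heard by $x_s$ in $\mathcal L_{j_s+3}$ for $s=i,\dots,0$, and hence by $v$ in $\mathcal L_J$.

In $\mathcal L_5$, each $x_i$ hears and is heard by at least $k/2$ members of $Y$. Since $|Y|\le16k/\gamma^2$, two terminals $x_i,x_l$ with $i<l$ share such a member. Then $x_l$ hears $x_i$ in $\mathcal L_6$.

By the first part of (5) and downward induction, $x_s$ hears $x_i$ in $\mathcal L_{j_s+3}$ for $s=l,\dots,i+1$. But $j_{i+1}+3=j_i-1$, which contradicts the second part of (5). ∎

### B. Proof of Theorem 2

An empirical distribution of at most $t$ signals takes $O(A\log(t+2))$ bits. So the latest completed run has $s\ge t-d_t$.

Let $X=\sum_{i\notin\mathcal A}D_{KL}\big(q_i\,\|\,\ell_i(\cdot\mid\theta^*)\big)$. Then $\Psi_j(\theta^*)\le X$. For distributions $q,P,P'$ and $a\in[0,1]$,

$$aD_{KL}(q\|P)+(1-a)D_{KL}(q\|P')\ge-\log\sum P^aP'^{\,1-a}.$$

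Sum this over the agents outside $\mathcal A\cup W$, where $W$ attains $\Psi_j(\theta)$. We obtain $\max\{X,\Psi_j(\theta)\}\ge E_j$ for every $\theta\ne\theta^*$. So $\theta^*$ is the unique minimizer of $\Psi_j$ whenever $X<E_j$.

The method of types gives $\mathbb P\{X\ge x\}\le(s+1)^{NA}e^{-sx}$, which proves the error bound. By the Borel–Cantelli lemma, $X\to0$ almost surely. If $E_j>0$, the beliefs therefore converge to the truth.

For statement 1, take $\theta,\theta',W$ attaining $E_j$. Split $W$ into sets $W_0,W_1$ of size at most $F$. Under $\theta$, let $W_1$ be Byzantine and follow the algorithm on signals drawn from $\theta'$. Under $\theta'$, let $W_0$ do the same with signals drawn from $\theta$.

The two executions differ only in the signal laws on $V\setminus W$. Chernoff's theorem then bounds the exponent by $E_j$.

For statement 2, we use Dolev's argument [5]. Choose a separator $W_0\cup W_1$ with $|W_0|=|W_1|=F$, and an agent $j$ on one side of it. Take two hypotheses. Make the agents on $j$'s side uninformative and all others informative, so that $E_j>0$.

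Build a system in which $W_0$ has signals from $\theta$ and $W_1$ has signals from $\theta'$. Attach each of these sets to its own copy of the far side, with the same signal law, and let the other set be silent toward that copy.

This system can be realized under $\theta$ with $\mathcal A=W_1$, and under $\theta'$ with $\mathcal A=W_0$. Agent $j$ has the same distribution of views in both, so it cannot learn $\theta^*$. ∎
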